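# Multiscale Trees Compete with Every Union of Flats: Fast Dictionary Learning without Geometric Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn, from $n$ samples of a probability measure $\rho$ in $\mathbb R^D$, a piecewise linear dictionary with a fast transform. Geometric Multi-Resolution Analysis (GMRA) does this when $\rho$ looks $d$-dimensional at all scales. Fitting $k$ arbitrary $d$-dimensional flats needs no such hypothesis, but it is non-convex and gives no fast transform. We show that one multiscale tree has the merits of both methods. For any $\delta\in(0,1/2]$, a one-pass algorithm builds a tree of $m$-dimensional subspaces in near-linear time, and encodes a new point in time $O(D\log n)$. For every $\rho$ on the unit ball and every $k$, its mean squared error is at most a constant times that of the best $k$ flats, plus $O(k(\log n/n)^{1-\delta})$. The constants and $m$ depend only on $d$ and $\delta$, and $m$ is quasi-polynomial in $d$. We deduce nearly minimax rates on images of arbitrary smooth maps, and a projective clustering algorithm whose running time bound is independent of $k$. The extra coefficients are unavoidable: encoders based on few quadratic tests need $m\ge(d+1)^{1/\delta-1}$.

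## 1. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ on the unit ball of $\mathbb R^D$, with $D$ very large. We want a dictionary on which a new sample $X\sim\rho$ is well represented by few coefficients. Both the dictionary and the coefficients should be cheap to compute.

A very general model is a union of flats. Its best possible error is
$$\mathcal E_k(\rho):=\inf_{F_1,\dots,F_k}\int\min_i\operatorname{dist}^2(x,F_i)\,d\rho(x),$$
where the $F_i$ are affine subspaces of dimension at most $d$. This model includes subspace clustering, piecewise linear approximation of manifolds, and $d$-sparse coding on $p$ atoms, for which $k=\binom pd$. The optimization is non-convex, and the obvious encoder compares a point with all $k$ flats.

GMRA (Allard, Chen and Maggioni, 2012; Maggioni, Minsker and Strawn, 2016) avoids both difficulties. It arranges the data in a tree of cells of diameter about $2^{-j}$ and performs Principal Component Analysis (PCA) in each cell. Liao and Maggioni (2016) introduced an adaptive version, with construction cost $O(Dn\log n)$ and transform cost $O(D\log n)$ for fixed $d$. For $d\ge3$ they proved the rate $(\log n/n)^{2s/(2s+d-2)}$ on a regularity class $\mathcal B_s$.

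Their analysis assumes that there are $O(2^{jd})$ cells at scale $j$, and that each cell has $d$ large principal values followed by a spectral gap. These assumptions degenerate when many sheets cross or run close together, or when pieces of the data are thin in some directions.

Is such geometry needed for a fast multiscale dictionary to perform well? We prove that it is not. Theorem 1 implies the following. Given $d$ and $\delta$, there are $m$ and $K$, and an algorithm whose output $\widehat{\mathcal P}$ encodes a point by one cell index and $m$ coefficients, such that
$$\mathrm{MSE}:=\mathbb E\|X-\widehat{\mathcal P}X\|^2\le K^2\,\mathcal E_k(\rho)+c\,k\Big(\frac{\log n}{n}\Big)^{1-\delta}\qquad\text{for all }D,\ \rho\text{ and }k.\tag{1}$$
Construction costs $O(n(D+\log^2n)\log n)$ and encoding costs $O(D\log n)$. As in GMRA, the constants are exponential in $d$. The algorithm does not know $k$ and never searches for the flats. It builds a tree in which every flat has points left to approximate in only a few cells.

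The price is that $m$ exceeds $d$. We achieve $m=(d+1)^{O(\log(d+1)/\delta)}\,\delta^{-O(1/\delta)}$, and Theorem 5 shows that $(d+1)^{1/\delta-1}$ is necessary. For fixed $d$, the best exponent $\delta$ available with $m$ coefficients therefore lies between constant multiples of $1/\log m$ and $\log\log m/\log m$.

Section 2 states the results and describes the construction. Section 3 contains the performance analysis, and Section 4 discusses cost and limitations. The appendices prove two lemmas and the lower bound.

**Notation.** A $d$-flat is an affine subspace of dimension at most $d$. Unless stated otherwise, $c$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\delta$. The semidefinite order is $\preceq$, and $\#S$ is the cardinality of $S$. Probabilities refer to the training data, the randomness of the algorithm and an independent $X\sim\rho$.

## 2. Main results

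### 2.1 Multiscale trees of subspaces

The nodes of our trees are subsets of $\mathbb R^D$, called cells. The root is $\mathbb R^D$ and has depth $0$. *Processing* a cell $C$ gives it a linear subspace $V_C$ of dimension at most $m$, and a bounded number of disjoint children contained in $C$. A point of $C$ that lies in no child *stops* at $C$.

Processing uses $M$ sample points and a precision $\varepsilon$. It is described in Section 2.7.

> **Algorithm 1.** Begin with the unprocessed root. For $i=1,\dots,n$:
> 1. Pass $x_i$ down through the processed cells. If it stops, discard it.
> 2. Otherwise store it in the unprocessed cell that it reaches.
> 3. If that cell now holds $M$ points, process it. These points are not passed to its children.

Let $\mathcal T^n$ be the set of processed cells. A *subtree* is a subset $\widetilde{\mathcal T}\subseteq\mathcal T^n$ closed under taking parents. We let $\widehat{\mathcal P}_{\widetilde{\mathcal T}}x$ be the projection of $x$ onto the nearest of the subspaces $V_C$ with $x\in C\in\widetilde{\mathcal T}$, or $0$ if $\widetilde{\mathcal T}$ is empty. Only the cells on one path are examined, and the error never exceeds $\|x\|$. We write $\widehat{\mathcal P}=\widehat{\mathcal P}_{\mathcal T^n}$.

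### 2.2 One tree against every flat

**Theorem 1.** *Let $d\ge1$, $n\ge2$ and $\delta,\varepsilon\in(0,1/2]$. The parameters can be chosen with $M\asymp\log(1/\varepsilon)$ and with either*

- *(a) $m\le\exp\big(c_0\,\delta^{-1}[\log^2(d+1)+\log(1/\delta)]\big)$ and $K\le\sqrt m$, or*
- *(b) $m\le\delta^{-c_0d/\delta}$ and $K=10/\delta$,*

*where $c_0$ is an absolute constant, so that the following hold with $N=n/M$, for every $D$ and every probability measure $\rho$ on the unit ball.*

*(i) For every $d$-flat $F$,*
$$\mathbb P\Big\{\|X-\widehat{\mathcal P}X\|>\max\big(K\operatorname{dist}(X,F),\varepsilon\big)\Big\}\le\beta:=4N^{\delta-1}.\tag{2}$$

*(ii) $\#\mathcal T^n\le N$, and $\mathcal T^n$ contains a cell of depth $h$ with probability at most $2N^22^{-h}$.*

*(iii) The expected construction cost is $O\big(nD\log(n/\varepsilon)+n\log^3(1/\varepsilon)\big)$. The expected cost of encoding and decoding a point is $O(D\log n)$.*

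Taking $\varepsilon=1/n$ and a union bound over $k$ flats gives (1). Estimate (2) is stronger than (1), because it compares the two errors point by point.

### 2.3 Adaptive subtrees

The dictionary can be reduced to nearly the size of its competitor. Take $\varepsilon=1/n$ and a second sample $x'_1,\dots,x'_n$. Let $\widehat{\mathcal T}_\lambda$ minimize, over all subtrees,
$$\frac1n\sum_i\|x_i'-\widehat{\mathcal P}_{\widetilde{\mathcal T}}x_i'\|^2+\lambda\,\#\widetilde{\mathcal T}.$$

**Theorem 2.** *If $\lambda\ge2(\log n)/n$, then for every $\rho$ and every $k\ge1$,*
$$\mathbb E\|X-\widehat{\mathcal P}_{\widehat{\mathcal T}_\lambda}X\|^2+\lambda\,\mathbb E\,\#\widehat{\mathcal T}_\lambda\le2K^2\mathcal E_k(\rho)+c\,\lambda\,k\,n^\delta .$$

### 2.4 Model classes and finite data sets

Call $g:[0,1]^{d_0}\to\mathbb R^D$ *$s$-smooth* if for every $y_0$ there is a polynomial map $p$ of degree less than $s$ with $\|g(y)-p(y)\|\le\Gamma\|y-y_0\|^s$ for all $y$. The image of $g$ may have corners, cusps and any number of self-intersections.

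**Corollary 3.** *Take $\varepsilon=1/n$.*

*(i) Let $\mathcal M$ be the image of an $s$-smooth map, and suppose $d+1\ge\binom{d_0+\lceil s\rceil-1}{d_0}$. For $s\le2$, $d=d_0$ suffices. Then for every $\rho$ and every $\omega<(1-\delta)\min(1,2s/d_0)$,*
$$\mathrm{MSE}\le3K^2\int\operatorname{dist}^2(x,\mathcal M)\,d\rho+c(d,d_0,\delta,s,\Gamma,\omega)\,n^{-\omega}.$$

*(ii) Under the hypotheses of the main theorem of Liao and Maggioni, with $d\ge3$ and $\rho\in\mathcal B_s$, the MSE is at most a constant times $(\log n/n)^{(1-\delta)2s/(2s+d-2)}$.*

**Remark.** The exponent $\min(1,2s/d_0)$ cannot be improved by any encoder whose values lie in a sample-dependent subspace of dimension at most $D/2$. Ours is of this kind when $D\ge2n$.

To see this, cut the cube into $\ell^{d_0}$ subcubes, with $\ell=\lceil(2n)^{1/d_0}\rceil$. On each subcube let $g$ be a smooth bump of height $c\ell^{-s}$, pointing in an independent uniformly random direction. Let $\rho$ be uniform on the tips of the bumps. A tip is absent from the sample with probability at least $1/2$, and its mean squared distance from the subspace is then at least $c^2\ell^{-2s}/2$. This gives the lower bound $n^{-2s/d_0}$, up to a constant. A segment in a random direction, with mass $1/(2n)$ at its tip and the rest at $0$, gives $n^{-1}$.

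**Corollary 4.** *Let $k\ge1$ and $n\ge2$ arbitrary points of the unit ball be given. In expected time $O(nD\log^{O(1)}(n/\varepsilon))$, one can compute $O(k^{1/(1-\delta)}\log n)$ subspaces of dimension at most $m$ and assign each point to one of them. With probability at least $1-1/n$, the total squared error is at most $4K^2$ times that of the best $k$ $d$-flats, plus $n\varepsilon^2$.*

In setting (b), the approximation factor is $400/\delta^2$.

### 2.5 The number of coefficients

Call an encoder *$L$-simple* if $\mathbb R^D$ is partitioned into regions with two properties:

- each region is a Boolean combination of at most $L$ inequalities $Q(x)\ge0$, with $\deg Q\le2$;
- on each region, the output lies in a union of at most $L$ linear subspaces of dimension at most $m$.

**Theorem 5.** *Let $d\ge1$, $q\ge2$ and $m<D=(d+1)^q$. There is $c_1=c_1(d,q)$ with the following property. For arbitrarily large $k$, there are $\varepsilon_0>0$ and a probability measure $\rho$ on the unit ball, carried by $k$ $d$-flats, such that for all $L\ge2$, every $L$-simple encoder with at most*
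$$k^{q/(q-1)}\big/(L\log k)^{c_1}$$
*regions has error greater than $\varepsilon_0$ on a set of $\rho$-measure at least $1/(32q^2)$.*

The tests in our tree are quadratic. Apply Theorem 1 to this $\rho$, with $\varepsilon\le\varepsilon_0$ and $N$ a large multiple of $k^{1/(1-\delta)}$. Take as regions the stopping sets and the unprocessed cells. With positive probability we obtain an $O(\log k)$-simple encoder with $O(N)$ regions, whose error exceeds $\varepsilon_0$ on mass less than $1/(32q^2)$.

So any construction with these properties and $\delta<1/q$ needs $m\ge(d+1)^q$, even if it knows $\rho$. For $\delta<1/2$, the choice $q=\lceil1/\delta\rceil-1$ gives $m\ge(d+1)^{1/\delta-1}$.

### 2.6 Connection to previous works

The closest work is Liao and Maggioni (2016), from which we take the problem, the loss and the requirement of a fast transform. They use only $d$ coefficients, but need geometric assumptions. Random projection trees (Dasgupta and Freund, 2008) likewise assume small intrinsic dimension. Canas, Poggio and Rosasco (2012) analyze the global minimizer of $k$-flats on manifolds.

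For embedded manifolds with reach and density bounded below, the squared-error exponent $2s/d_0$ is known from Aamari and Levrard (2019). Corollary 3 needs neither lower bound, and allows $\rho$ to lie off $\mathcal M$.

For finite data, Feldman, Fiat, Sharir and Segev (2007) compute $(dk\log\log n)^{O(d)}\log n$ flats of dimension $d$, in time $Dn\log n\,(2k)^{\mathrm{poly}(d)}$. Feldman and Langberg (2011) obtain approximation factors close to $1$. They use either $k\log n$ flats and time exponential in a polynomial of $k$, or $k^{\mathrm{poly}(d)}\log n$ flats. Deshpande and Varadarajan (2007) use one subspace whose dimension grows with $k$.

Almost-linear time, uniformly in $k$, is known for $k$-means (see Dupré la Tour and Saulpic, 2024). We know of no earlier result of this kind for flats with output dimension independent of $k$.

Our construction borrows several ideas.

- Partitions that every flat crosses rarely are classical in fixed dimension (Chazelle and Welzl, 1989; Matoušek, 1992).
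- Removing dense clusters and then cutting with Gaussian caps is the pattern of data-dependent hashing (Andoni and Razenshteyn, 2015; Andoni et al., 2017). Related trees serve nearest neighbor search among points (Abdullah et al., 2014; Khanna, Padaki and Waingarten, 2026).
- Our reweighted PCA is a regularized form of the estimator of Tyler (1987) and the transform of Forster (2002). Such transforms were used for subspace recovery by Hardt and Moitra (2013), and in decision trees by Hopkins et al. (2020). The monotone reweighting resembles that of Cohen et al. (2015).
- The schedule of pivot stages is a form of region growing (Seymour, 1995).
- One-pass tree growth follows Domingos and Hulten (2000), pruning follows Breiman et al. (1984), and the halving in Corollary 4 is as in Feldman et al. (2007).

The new step is Lemma 7, a crossing bound that is independent of $D$ and holds for points at any distance from the flat.

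### 2.7 Construction of the multiscale tree

Put $r=d+1$, $b=\delta/2$ and $T_*=b^{-64r/b}$. Let $T_0=\lceil(r/b)^{64/b}\rceil$ in setting (a), and $T_0=\lceil T_*\rceil$ in setting (b). Let $T_j=\lceil T_{j-1}^{1+b/4}\rceil$, and let $J$ be the first index with $T_J\ge T_*$. Define
$$\kappa_j=\tfrac12(3r)^{j-J},\qquad L_j=\frac{2T_j}{T_{j-1}}\log T_{j-1},\qquad\tau^2=6\log T_J,\qquad G=\lceil4\tau^3e^{\tau^2/2}\rceil,$$
$$m=\frac{112\,T_0^2}{\kappa_0^2},\qquad K=\max\Big(\frac5b,\frac1{\kappa_0}\Big),\qquad M_0=\Big\lceil m^2\log\Big(1+\frac m{\varepsilon^2}\Big)\Big\rceil,\qquad M=2M_0+\sum_{j=0}^JT_j .$$
Since $r/b\le b^{-r}$, $\log T_*\le r\log T_0$ and $\log(1+b/4)\ge b/5$, both settings satisfy
$$T_0^{-b}\le(b/r)^{64},\qquad J\le6b^{-1}\log r,\qquad T_*\le T_J\le T_*^2.\tag{3}$$
In setting (b), $J=0$. The bounds on $m$, $K$ and $M$ in Theorem 1 follow.

To process a cell $C$, divide its $M$ points into a preliminary batch of size $2M_0$ and batches numbered $0,\dots,J$, of sizes $T_0,\dots,T_J$.

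**Step 1: reweighted PCA.** Choose $t$ uniformly in $\{M_0,\dots,2M_0-1\}$, and let $z_1,\dots,z_t$ be the first $t$ points of the preliminary batch. With $\alpha=m/(6M_0)$ and weights $w_i$, set
$$S=\alpha\sum_{i\le t}w_iz_iz_i^T,\qquad B=(I+S)^{-1},\qquad\phi_B(x)=\max(x^TBx,\varepsilon^2).$$
Start from $w_i=1$. While some $i$ has $w_i\phi_B(z_i)\le1/2$, double that $w_i$ and update $B$.

Let $V_C$ be spanned by the eigenvectors of the final $S$ with eigenvalue greater than $1$. Let $A=A_C=\min(2B,I)^{1/2}$, where the minimum acts on eigenvalues. Then $A$ is symmetric, $\|A\|\le1$, and $A$ is the identity on $V_C^\perp$. Hence
$$\operatorname{dist}(x,V_C)\le\|Ax\|.\tag{4}$$
Points with $\|Ax\|\le\varepsilon$ stop at $C$, and for them we set $u(x)=0$. The other points of $C$ form the set $R_0$, on which $u(x)=Ax/\|Ax\|$. Write $x\sim_jp$ if $|\langle u(x),u(p)\rangle|\ge\kappa_j$.

**Step 2: pivots.** For $j=0,\dots,J$, the points of batch $j$ that lie in $R_j$ are the *pivots* of stage $j$. Let $R_{j+1}$ consist of those $x\in R_j$ for which no such pivot $p$ has $x\sim_jp$. The points removed are distributed as follows.

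- All of $R_0\setminus R_1$ goes to a single *spare* child.
- For $j\ge1$, a point $x\in R_j\setminus R_{j+1}$ goes to the spare child if more than $L_j$ pivots $p$ of stage $j$ satisfy $x\sim_{j-1}p$.
- Otherwise it goes to the child labelled by the first pivot $p$ of stage $j$ with $x\sim_jp$.

**Step 3: caps.** Draw independent standard Gaussian vectors $g_1,\dots,g_G$. A point $x\in R_{J+1}$ goes to the child labelled by the first $i$ with $\langle g_i,u(x)\rangle\ge\tau$. If there is no such $i$, it goes to the spare child.

## 3. Performance analysis

### 3.1 Processing one cell

In the two lemmas below, the $M$ points are independent samples from an arbitrary probability measure $\mu$ on the part of $C$ in the unit ball. The first lemma says that Step 1 makes new points nearly orthogonal.

**Lemma 6.** *Step 1 ends after at most $t\log_2\varepsilon^{-2}$ doublings, and $\dim V_C\le m$. For new independent points $x,x'\sim\mu$,*
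$$\mathbb E\langle u(x),u(x')\rangle^2\le112/m.$$

Fix a linear subspace $F$ of dimension at most $r$. Say that $x$ is *settled* at $C$ if
$$\|A_Cx\|\le\max\big(K\operatorname{dist}(x,F),\varepsilon\big).$$
By (4), a settled point is approximated by $V_C$ as well as (2) requires. An unsettled point satisfies
$$\operatorname{dist}\big(u(x),AF\big)\le\operatorname{dist}(x,F)/\|Ax\|<1/K.\tag{5}$$
So the unsettled points lie near an $r$-dimensional subspace, while $\mu$ is spread over many more directions. The second lemma turns this into a contraction.

**Lemma 7.** *Let $U$ be the set of points of $C$ not settled at $C$, and let $\nu$ be any fixed finite measure on $C$. With sums over the children $C'$ of $C$,*
$$\mathbb E\sum_{C'}\nu(U\cap C')^b\mu(C')^b\le\tfrac12\,\nu(C)^b,\qquad\mathbb E\sum_{C'}\mu(C')^2\le\tfrac12 .$$

The lemmas are proved in Appendices A and B.

### 3.2 Proof of Theorem 1

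Replace $F$ by its linear span. This has dimension at most $r$, and the replacement only strengthens (2).

Run Algorithm 1 on an infinite sample, and let $\mathcal T$ be the tree of all cells of positive measure that it creates. Children are labelled by a fixed finite set, so sums over $\mathcal T$ are sums over deterministic addresses. Let $h(C)$ be the depth of $C$, and $\sigma_C$ the time at which $C$ is processed.

**Waiting times.** The points stored in $C$ are the first $M$ that fall in $C$ after its parent is processed. By the strong Markov property, given the past they are independent with law $\rho(\cdot\mid C)$. They are also independent of their $M$ waiting times, which are independent geometric variables of mean $1/\rho(C)$.

Processing does not use the waiting times. Let $\mathbb P_C$ denote probability given the outcomes of processing at the strict ancestors of $C$. Under $\mathbb P_C$, the time $\sigma_C$ is a sum of $M(h(C)+1)$ independent geometric variables. Their means are at most $1/\rho(C)$, with equality for the last $M$. Markov's inequality gives
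$$\mathbb P_C\{\sigma_C>n\}\le\min\Big(1,\frac{h(C)+1}{N\rho(C)}\Big)\le\frac{h(C)+1}{(N\rho(C))^{1-\delta}},\tag{6}$$
$$\mathbb P_C\{\sigma_C\le n\}\le\mathbb P\{\mathrm{Bin}(n,\rho(C))\ge M\}\le\binom n2\binom M2^{-1}\rho(C)^2\le2N^2\rho(C)^2.\tag{7}$$

**Contraction.** Let $U_C$ be the set of points of $C$ that are settled at no strict ancestor of $C$. Apply Lemma 7 at each cell, with $\mu=\rho(\cdot\mid C)$ and $\nu=\rho|_{U_C}$. Induction on $h$ gives
$$\mathbb E\sum_{h(C)=h}\rho(U_C)^b\rho(C)^b\le2^{-h},\qquad\mathbb E\sum_{h(C)=h}\rho(C)^2\le2^{-h}.\tag{8}$$

**Conclusion.** If the event in (2) occurs, then $X$ is settled at no processed cell on its path. In particular it does not stop. So, almost surely, $X\in U_C$ for some $C\in\mathcal T$ with $\sigma_C>n$.

Since $U_C\subseteq C$ and $\delta=2b$, we have $\rho(U_C)\rho(C)^{\delta-1}\le\rho(U_C)^b\rho(C)^b$. By (6) and (8), the probability in (2) is at most
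$$\mathbb E\sum_{C\in\mathcal T}\rho(U_C)\,\mathbb P_C\{\sigma_C>n\}\le N^{\delta-1}\sum_{h\ge0}(h+1)2^{-h}=4N^{\delta-1}.$$
This proves (i).

Each processed cell uses up $M$ points, so $\#\mathcal T^n\le N$. The depth bound in (ii) follows from (7) and (8). Part (iii) is verified in Section 4.1. ∎

### 3.3 Proof of Theorem 2

Condition on the tree. Let $R(\widetilde{\mathcal T})$ be the mean squared error of a subtree under $\rho$, and $\widehat R(\widetilde{\mathcal T})$ its mean squared error on the second sample.

Since $e^{-y}\le1-y/2$ on $[0,1]$, each subtree satisfies $\mathbb E\,e^{n(R/2-\widehat R)}\le1$. Also $\sum_{\widetilde{\mathcal T}}n^{-\#\widetilde{\mathcal T}}\le(1+1/n)^n\le e$. Jensen's inequality yields
$$\mathbb E\max_{\widetilde{\mathcal T}}\Big[\tfrac12R(\widetilde{\mathcal T})-\widehat R(\widetilde{\mathcal T})-\frac{\log n}n\#\widetilde{\mathcal T}\Big]\le\frac1n .$$
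By the definition of $\widehat{\mathcal T}_\lambda$, any subtree $\mathcal T^*$ chosen without the second sample therefore satisfies
$$\mathbb E\big[R(\widehat{\mathcal T}_\lambda)+\lambda\#\widehat{\mathcal T}_\lambda\big]\le2\,\mathbb E\big[R(\mathcal T^*)+\lambda\#\mathcal T^*\big]+2/n.\tag{9}$$

Fix flats $F_1,\dots,F_k$, and let $U_C^i$ be the set $U_C$ for the span of $F_i$. By (8), $\mathbb E\sum_C\rho(U^i_C)^\delta\le2$. Let $\mathcal T^*$ consist of the cells $C\in\mathcal T^n$ with $\rho(U_C^i)\ge1/n$ for some $i$. The sets $U^i_C$ decrease along paths, so $\mathcal T^*$ is a subtree, and $\mathbb E\,\#\mathcal T^*\le2kn^\delta$.

Suppose that $X$ is settled for $F_i$ at no cell of $\mathcal T^*$. Then $X\in U_C^i$, where $C$ is the first cell of its path outside $\mathcal T^*$. For this cell, either $\sigma_C>n$ or $\rho(U_C^i)<1/n$. The total probability of these two cases is at most $\beta+2n^{\delta-1}\le2\beta$. Hence
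$$\mathbb E\,R(\mathcal T^*)\le K^2\int\min_i\operatorname{dist}^2(x,F_i)\,d\rho+n^{-2}+2k\beta .$$
Since $M\lesssim\log n$, we have $\beta\lesssim\lambda n^\delta$. Substitute in (9) and take the infimum over the flats. ∎

### 3.4 Proofs of the corollaries

**Proof of Corollary 3.** (i) Constants here may depend on all the parameters in the statement. The image of a polynomial map of degree less than $s$ lies in a $d$-flat. Subdividing the cube shows that, for $0<y\le1$, the set $\mathcal M$ lies within distance $y$ of a union of $O(y^{-d_0/s})$ $d$-flats. Put
$$Z=K^{-1}\big(\|X-\widehat{\mathcal P}X\|-\varepsilon-K\operatorname{dist}(X,\mathcal M)\big)_+\le1 .$$
By (2), for any $0<a<\min(1,2s/d_0)$,
$$\mathbb P\{Z>y\}\lesssim\min(1,\beta y^{-d_0/s})\le\beta^ay^{-ad_0/s}.$$
Integrating against $2y\,dy$ gives $\mathbb EZ^2\lesssim\beta^a$. Choose $a$ with $(1-\delta)a>\omega$.

(ii) Let $p=2(d-2)/(2s+d-2)$. For each $\eta>0$, Liao and Maggioni give a subtree $\mathcal T_\eta$ of their master tree, with outer leaves $\Lambda_\eta$ and $\#_j\mathcal T_\eta$ cells at scale $j$, such that
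$$\sum_j2^{-2j}\#_j\mathcal T_\eta\lesssim\eta^{-p},\qquad\mathbb E\|X-\mathcal P_{\Lambda_\eta}X\|^2\lesssim\eta^{2-p}.$$
Here $\mathcal P_{\Lambda_\eta}$ projects onto the local PCA flats, and the constants depend on their hypotheses. Each of their cells at scale $j$ has boundedly many children and lies within $O(2^{-j})$ of its flat.

Put $Z=K^{-1}(\|X-\widehat{\mathcal P}X\|-\varepsilon)_+$. Follow their cells containing $X$, from the root to $\Lambda_\eta$, and look for the first whose flat $F$ has $\operatorname{dist}(X,F)<Z$.

- If there is none, then $Z\le\|X-\mathcal P_{\Lambda_\eta}X\|$.
- If it is a child of a cell at scale $j$, then $Z\lesssim2^{-j}$.
- If it is the root, we use $Z\le1$.

By (2), each given cell is the first with probability at most $\beta$. Hence $\mathbb EZ^2\lesssim\eta^{2-p}+\beta(1+\eta^{-p})$. Take $\eta^2=\beta$. ∎

**Proof of Corollary 4.** Let $N=\lceil(32k)^{1/(1-\delta)}\rceil$. If $N\ge n$, use one line through each point. Otherwise proceed in rounds.

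When $n'$ points remain, run Algorithm 1 on $MN$ uniform draws from them. Do this $\lceil3\log_2n\rceil$ times independently. Keep the tree whose $\lceil n'/2\rceil$-th smallest error on the remaining points is least, and remove the $\lceil n'/2\rceil$ points it fits best. There are at most $1+\log_2n$ rounds, which gives the size and time bounds.

Let $e_1\ge\dots\ge e_n$ be the distances of the points to the optimal $k$ flats. We have $k\beta\le1/8$. So in each trial, with probability at least $1/2$, at most $n'/4$ points fall in the exceptional sets of (2) for these flats. With probability at least $1-1/n$, every round has such a trial.

In that case every point removed in a round has error at most $\max(Ke_{\lceil n'/4\rceil},\varepsilon)$. If exactly $j$ of the $e_i$ exceed $y$, then the rounds with $e_{\lceil n'/4\rceil}>y$ have $n'\le4j$, and together they remove at most $4j$ points. Integrating against $2y\,dy$ bounds the total squared error by $4K^2\sum_ie_i^2+n\varepsilon^2$. ∎

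## 4. Discussions and extensions

### 4.1 Computational complexity

We count real arithmetic operations and Gaussian draws, and charge $O(t^3)$ for diagonalizing a symmetric $t\times t$ matrix. Step 1 is carried out on the matrix $(z_i^TBz_j)_{i,j}$, for which a doubling is a rank-one update. The matrix $I-A$ has rank at most $m$.

| Operation | Cost |
|---|---|
| Gram matrix, subspace, pivots and caps of one cell | $O(M^2D+M^3)$ |
| All doublings in one cell | $O(M^3\log(1/\varepsilon))$ |
| Passing one point through one cell | $O(D)$ |

At most $n/M$ cells are processed, and the expected depth is $O(\log n)$ by Theorem 1(ii). This proves Theorem 1(iii). By (3), the implied constants are at most $\delta^{-c_0d/\delta}$ for a large enough absolute $c_0$.

The decrease in empirical error from adding a cell depends only on that cell and its ancestors. So $\widehat{\mathcal T}_\lambda$ is found in one bottom-up pass.

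### 4.2 Unbounded measures

We proved (2) for linear subspaces of dimension at most $d+1$, and the distance to a subspace is homogeneous. Running the algorithm on $x/\|x\|$, with $0$ left fixed, therefore gives (2) for every probability measure on $\mathbb R^D$, with $\varepsilon\|X\|$ in place of $\varepsilon$.

### 4.3 Limitations

Our constants are far too large for direct use, and we report no experiments. For fixed $\delta$, the upper bound on $m$ is quasi-polynomial in $d$ and the lower bound is polynomial. We do not know which is right. We also do not know whether the $m$ of setting (a) can be combined with the $K$ of setting (b).

## Appendix A. Proof of Lemma 6

Let $z_1,z_2,\dots$ be independent samples from $\mu$. For $t\le2M_0+1$, let $B_t$ be the final matrix when the doubling is run on the first $t$ of them, always with the same $\alpha$. Note that $\alpha t\le m/2$.

**Termination and dimension.** A doubling decreases $B$, so it preserves the inequalities $w_i\phi_B(z_i)\le1$, which hold at the start. Hence $w_i\le\varepsilon^{-2}$, which bounds the number of doublings. At the end, $1/2<w_i\phi_B(z_i)\le1$ for all $i$.

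Put $v_B(x)=B^{1/2}x/\sqrt{\phi_B(x)}$, so that $\|v_B(x)\|\le1$. From
$$I-B=B^{1/2}SB^{1/2}=\alpha\sum_iw_i\phi_B(z_i)\,v_B(z_i)v_B(z_i)^T$$
we obtain
$$\operatorname{tr}(I-B_t)\le m/2,\qquad\sum_{i\le t}v_{B_t}(z_i)v_{B_t}(z_i)^T\preceq(2/\alpha)I.\tag{10}$$
So at most $m$ eigenvalues of $B_t$ are below $1/2$, which means $\dim V_C\le m$.

Every eigenvalue $y$ of $B_t$ lies in $[y_0,1]$, where $y_0=(1+m/\varepsilon^2)^{-1}\le1/2$. On this interval, convexity gives $-\log y\le2(1-y)\log(1/y_0)$. Therefore
$$0\le-\log\det B_t\le m\log(1+m/\varepsilon^2).\tag{11}$$

**Symmetry and monotonicity.** Call $w^*\in\{1,2,4,\dots\}^t$ *saturated* if $w_i^*\phi_{B(w^*)}(z_i)>1/2$ for all $i$. Suppose $w\le w^*$ coordinatewise and $w_i=w_i^*$. Then $B(w)\succeq B(w^*)$, so $w_i$ is not doubled. The procedure thus never exceeds a saturated vector, and it returns the least one.

It follows that $B_t$ is a symmetric function of $z_1,\dots,z_t$. Moreover, deleting a point from a saturated vector increases $B$, and so leaves the other weights saturated. Hence $B_{t+1}\preceq B_t$.

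**New points.** Let $t$ be random as in Step 1. Put $B=B_t$, $B'=B_{t+2}$, $x=z_{t+1}$ and $x'=z_{t+2}$. Exchangeability and (10) give
$$\mathbb E\langle v_{B'}(x),v_{B'}(x')\rangle^2\le\mathbb E\frac2{\alpha(t+1)}\le\frac{12}m .$$
Let $1-\zeta$ be the least eigenvalue of $B^{-1/2}B'B^{-1/2}$. Then $0\preceq B-B'\preceq\zeta B$ and $\phi_{B'}\le\phi_B$, so
$$|\langle v_B(x),v_B(x')\rangle|\le|\langle v_{B'}(x),v_{B'}(x')\rangle|+\zeta .$$
Also $\zeta^2\le\zeta\le\log\det B_t-\log\det B_{t+2}$. The average over $t$ telescopes, and (11) gives
$$\mathbb E\zeta^2\le2m\log(1+m/\varepsilon^2)/M_0\le2/m.$$
Thus $\mathbb E\langle v_B(x),v_B(x')\rangle^2\le28/m$.

Finally, $A=HB^{1/2}$ with $I\preceq H\preceq\sqrt2I$. So $u(x)$ is $Hv_B(x)$ times a scalar in $[0,1]$. The second moment matrices of $u$ and $v_B$ under $\mu$ therefore satisfy $0\preceq\Sigma_u\preceq H\Sigma_vH$. In terms of Hilbert–Schmidt norms,
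$$\mathbb E\langle u(x),u(x')\rangle^2=\mathbb E\|\Sigma_u\|_{HS}^2\le4\,\mathbb E\|\Sigma_v\|_{HS}^2\le112/m.\qquad∎$$

## Appendix B. Proof of Lemma 7

We may assume $\nu(C)=1$. Let $W=AF$, and let $\Pi$ be the orthogonal projection onto $W$. By (5), every $x\in U$ satisfies
$$\|u(x)-\Pi u(x)\|\le1/K=\min(b/5,\kappa_0).\tag{12}$$

For $x\in R_j$, let $\mathcal N_j(x)=\{p\in R_j:x\sim_jp\}$. This set is determined before stage $j$, and $x\in R_{j+1}$ exactly when batch $j$ misses it. Given everything before stage $j$,
$$\mathbb P\{x\in R_{j+1}\}\le e^{-T_j\mu(\mathcal N_j(x))}.\tag{13}$$
We show that each of the three kinds of children contributes at most $1/8$ to the first sum.

**The spare child.** It receives points in three ways.

First, Lemma 6 and Markov's inequality give $\mathbb E\mu(R_0\setminus R_1)\le112\,T_0/(m\kappa_0^2)=1/T_0$.

Second, suppose that $x$ is sent there at stage $j\ge1$. Then more than $L_j$ points of batches $j-1$ and $j$ lie in $\mathcal N_{j-1}(x)$, and all of them belong to batch $j$. Given their number, their positions in the two batches are uniformly random. So this event has probability at most
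$$\Big(\frac{T_j}{T_j+T_{j-1}}\Big)^{L_j}\le e^{-L_jT_{j-1}/(2T_j)}=\frac1{T_{j-1}}.$$

Third, a standard normal variable exceeds $\tau\ge2$ with probability at least $e^{-\tau^2/2}/(4\tau)$. So a point misses all $G$ caps with probability at most $e^{-\tau^2}\le1/T_0$.

The spare child thus has expected $\mu$-mass at most $(J+2)/T_0$. By Jensen's inequality, (3) and $b/r\le1/8$, its contribution is at most
$$(J+2)T_0^{-b}\le7(b/r)^{63}\le1/8.$$

**The pivot children.** We claim that at most $rL_j$ children of stage $j$ meet $U$.

From each such child, with pivot $p_i$, pick a point $y_i\in U$. Among the vectors $\Pi u(y_i)$, choose a basis of their span with maximal volume, and index it by a set $\mathcal I$. Then $\#\mathcal I\le r$. By Cramer's rule, every $\Pi u(y_i)$ is a combination of this basis with coefficients in $[-1,1]$. Using (12),
$$\kappa_j\le|\langle u(y_i),u(p_i)\rangle|\le\kappa_0+\sum_{l\in\mathcal I}\big(|\langle u(y_l),u(p_i)\rangle|+\kappa_0\big).$$
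Since $\kappa_j=3r\kappa_{j-1}$, some $l\in\mathcal I$ has $y_l\sim_{j-1}p_i$. No $y_l$ is in the spare child, so each is related in this way to at most $L_j$ pivots. This proves the claim.

Let $Y_j$ be the largest $\mu$-mass of a child of stage $j$, and write $T=T_{j-1}$. The child of a pivot $p$ lies in $\mathcal N_{j-1}(p)$. A point of batch $j$ is independent of the earlier batches, and it is a pivot only if it lies in $R_j$. So (13) gives $\mathbb P\{Y_j>y\}\le T_je^{-Ty}$, and hence
$$\mathbb EY_j\le(1+\log T_j)/T\le2(\log T)/T.$$
Now $L_j\le4T^{b/4}\log T$ and $\log T\le(8/b)T^{b/8}$. The contribution of stage $j$ is therefore at most
$$rL_j(\mathbb EY_j)^b\le8r(\log T)^2T^{-3b/4}\le512\,rb^{-2}T_0^{-b/2}.$$
By (3), the sum over $j$ is at most $3072(b/r)^{29}\le1/8$.

**The cap children.** Let $S_i=\{x\in R_0:\langle g_i,u(x)\rangle\ge\tau\}$. The contribution is at most $\mathbb E[\Xi Y^b]$, where
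$$\Xi=\sum_{i\le G}\nu(U\cap S_i)^b,\qquad Y=\max_i\mu(S_i\cap R_{J+1}).$$
We condition on $A$, and use $G\le5\tau^3e^{\tau^2/2}$.

*Bound on $Y$.* By (13), the pairs $x,x'\in R_{J+1}$ with $x\sim_Jx'$ have expected $\mu\otimes\mu$-mass at most $\sup_yye^{-T_Jy}\le1/T_J$. Such a pair lies in $S_i$ with probability at most $e^{-\tau^2/2}$.

Every other pair has $\|u(x)+u(x')\|^2\le3$, because $\kappa_J=1/2$. If it lies in $S_i$, then $\langle g_i,u(x)+u(x')\rangle\ge2\tau$, which has probability at most $e^{-2\tau^2/3}$. Since $e^{\tau^2/6}=T_J$,
$$\mathbb EY^2\le G\big(e^{-\tau^2/2}/T_J+e^{-2\tau^2/3}\big)\le10\tau^3/T_J .$$

*Bound on $\Xi$.* Put $\gamma=b/24$ and $\xi=\|\Pi g_i\|$. Given $\Pi g_i$, (12) shows that a point of $U$ lies in $S_i$ with probability at most $\exp(-K^2(\tau-\xi)_+^2/2)$. Since $bK^2\ge1/\gamma$, Jensen's inequality gives
$$\mathbb E\,\nu(U\cap S_i)^b\le\mathbb E\exp\big(-(\tau-\xi)_+^2/(2\gamma)\big).$$
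Applying Cauchy–Schwarz to $\tau\le(\tau-\xi)_++\xi$, we get
$$\frac{(\tau-\xi)_+^2}\gamma+(1-\gamma)\xi^2\ge\frac{\tau^2}{\gamma+(1-\gamma)^{-1}}\ge(1-2\gamma)\tau^2 .$$
Also $\mathbb E\,e^{(1-\gamma)\xi^2/2}\le\gamma^{-r/2}$, as $\dim W\le r$. Consequently
$$\mathbb E\,\Xi\le G\gamma^{-r/2}e^{-(1-2\gamma)\tau^2/2}\le5\tau^3(24/b)^{r/2}T_J^{b/4}.$$

*Combining the bounds.* The terms of $\Xi$ are independent and lie in $[0,1]$, so $\mathbb E\,\Xi^2\le(1+\mathbb E\,\Xi)^2$. By Cauchy–Schwarz and Jensen,
$$\mathbb E[\Xi Y^b]\le(1+\mathbb E\,\Xi)(\mathbb EY^2)^{b/2}\le12\,\tau^4(24/b)^{r/2}T_J^{-b/4}.$$
We have $\tau^4=36\log^2T_J\le9216\,b^{-2}T_J^{b/8}$ and $T_J^{-b/8}\le b^{8r}$. Since $r\ge2$ and $b\le1/4$, the last display is at most
$$110592\,b^{-2}(24b^{15})^{r/2}\le110592\cdot24\,b^{13}<1/8.$$

This proves the first inequality. For the second, $\sum_{C'}\mu(C')^2\le\max_{C'}\mu(C')$. The expectation of this maximum is at most
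$$(J+2)/T_0+\sum_j\mathbb EY_j+(\mathbb EY^2)^{1/2}.$$
Since $y\le y^b$ on $[0,1]$, the estimates above bound each of these three terms by $1/8$. ∎

## Appendix C. Proof of Theorem 5

We use three standard facts.

1. *Sauer's lemma.* Homogeneous halfspaces of $\mathbb R^P$ cut at most $(t+1)^P$ subsets from $t$ points.
2. *Relative deviations* (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of events cuts at most $\mathbb S$ subsets from any $2t$ points. With probability at least $1-\gamma$, every event of the class has probability at most twice its frequency in $t$ independent samples, plus $4t^{-1}\log(4\mathbb S/\gamma)$.
3. *The Loomis–Whitney inequality.* Suppose that each of the $q$ projections of $E\subseteq([0,1]^d)^q$ that forget one factor has measure at most $a$. Then $|E|^{q-1}\le a^q$.

**The measure.** On $\Omega=([0,1]^d)^q$ define
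$$\psi(y)=(d+1)^{-q/2}(1,y_1)\otimes\dots\otimes(1,y_q)\in\mathbb R^D.$$
Then $\|\psi\|\le1$, and $\psi$ is affine in each $y_i$. Its coordinates are multiples of distinct monomials, so the preimage of a linear hyperplane is a null set.

Fix an integer $\ell\ge2$. A *block of type $i$* consists of $\ell$ points of $\Omega$. They share one uniformly random value of $(y_j)_{j\ne i}$, and have independent uniform values of $y_i$. Draw $\ell^{q-1}$ independent blocks of each type. Let $\pi$ be uniform on all their points, and let $\rho$ be its image under $\psi$. Then $\rho$ is carried by $k=q\ell^{q-1}$ $d$-flats.

Let $\mathcal R_L$ consist of the preimages under $\psi$ of intersections of at most $2L$ sets $\{Q\ge0\}$ or $\{Q<0\}$, with $\deg Q\le2$. Let $N_R$ be the number of points of a block that lie in $R$.

Put $P=\binom{D+2}2$. By Fact 1, the events $\{N_R\ge j\}$, for $R\in\mathcal R_L$ and $1\le j\le\ell$, cut at most $\ell\,(2(2\ell^q+1)^P)^{2L}$ subsets from $2\ell^{q-1}$ blocks. Apply Fact 2 with $\gamma=2^{-L}/(2q)$, for every type and every $L\ge2$. By a union bound, we can fix the blocks so that in all cases
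$$\mathbb P\{N_R\ge j\}\le2\,\mathrm{freq}\{N_R\ge j\}+a_L,\qquad a_L=c_2L\,\ell^{1-q}\log\ell.\tag{14}$$
Here and below, constants depend on $d$ and $q$.

**Sets of large volume contain data.** We claim that every $R\in\mathcal R_L$ satisfies
$$\pi(R)\ge\frac{|R|}{16q^2}\qquad\text{if}\qquad|R|\ge v_0:=c_3(L\log\ell)^2\ell^{-q}.\tag{15}$$

Write $v=|R|$ and $h=2v^{1/q}$. Let $f_i$ be the measure of the section of $R$ along the factor $i$, as a function of the other factors. The set $\{f_i>h\}$ has measure at most $v/h$. By Fact 3, the points of $R$ at which $f_i>h$ for every $i$ have volume at most $v/2$. So some $i$ satisfies
$$\int f_i\mathbf 1\{f_i\le h\}\ge v/(2q).$$

For a block of this type, $N_R$ is binomial with parameters $\ell$ and $f_i$, given the shared coordinates. Let $j_0=\lceil2\ell h\rceil$. Where $f_i\le h$, Markov's inequality gives
$$\mathbb E[\min(N_R,j_0)\mid f_i]\ge\ell f_i\,\mathbb P\{\mathrm{Bin}(\ell-1,f_i)<j_0\}\ge\ell f_i/2 .$$
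The average of $N_R$ over the chosen blocks of type $i$ is at most $q\ell\,\pi(R)$. Summing (14) over $j\le j_0$ and dividing by $\ell$, we get
$$\frac v{4q}\le2q\,\pi(R)+\big(4v^{1/q}+\ell^{-1}\big)a_L .$$
If $c_3$ is large enough and $v\ge v_0$, the last term is at most $v/(8q)$. This proves (15).

**Conclusion.** The data set is finite. So there is $\varepsilon_0>0$ such that no linear hyperplane passes within $\varepsilon_0$ of $D$ linearly independent data points. For each subspace $V$ of dimension $m<D$, the data points within $\varepsilon_0$ of $V$ then lie in a linear hyperplane $H_V$.

Consider an $L$-simple encoder with $N$ regions. By Fact 1, the signs of its polynomials divide each region into at most $(L+1)^P$ pieces. From each piece remove the hyperplanes $H_V$ belonging to the subspaces of its region. The complement of a hyperplane has the form $\{-\langle a,x\rangle^2<0\}$. So the preimages of the resulting sets belong to $\mathcal R_L$. They are disjoint and have total volume $1$, and every data point in them has error greater than $\varepsilon_0$.

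If $N(L+1)^Pv_0\le1/2$, the preimages of volume at least $v_0$ have total volume at least $1/2$. By (15), they carry mass at least $1/(32q^2)$. Since $\ell^q=(k/q)^{q/(q-1)}$, this condition on $N$ follows from the hypothesis of the theorem when $c_1$ is large enough. ∎
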